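# Goal scoring over polyhedra: a trimmed coherent loss is the best polynomial-time guarantee under non-uniform ETH

Claude

*Autonomous unpublished manuscript*

**Abstract** In goal scoring, a decision maker wants to miss as few of $n$ goals as possible. Yang, Sim and Xu identified the minimal coherent loss as the tightest quasi-convex bound on the fraction of missed goals that obeys their axioms. Quasi-convexity was their stand-in for tractability. We ask for the tightest bound that any polynomial-time algorithm can guarantee when the decision is subject to linear side constraints. For inputs of size polynomial in $n$, the answer is the coherent loss computed after conceding the $\Theta(\log n)$ worst goals. For every constant $A$, polynomially many linear programs attain the loss with $A\log n$ conceded goals, up to an additive $\varepsilon$. Conversely, assume the non-uniform Exponential Time Hypothesis (ETH) for all large input lengths. Then for every polynomial-time algorithm and every $\varepsilon>0$, there is an $A$ such that the algorithm cannot guarantee less than $1-\varepsilon$ times this loss *at any prescribed payoff vector*. Under the same hypothesis, the best approximation ratio for goal scoring over polyhedra has order exactly $n/\log n$. For $K$-class linear classification with constrained weights and free intercepts, the threshold is $1-1/K$ times the trimmed loss, up to small additive terms. The reduction is elementary and does not use the PCP theorem.

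**Keywords** Satisficing · Goal · Coherent loss · Classification · Hardness of approximation

**Mathematics Subject Classification** 90C29 · 90C60 · 68Q17

## 1 Introduction

Since Simon [22], decisions have often been judged by whether they meet aspiration levels. When the aspirations conflict, it is natural to count how many are met. Yang, Sim and Xu [24] call this problem *goal scoring*. It includes classification, where each training point is a goal, and sampled chance constraints, where each scenario is a goal.

Minimizing the number of missed goals is NP-hard, so one minimizes an upper bound instead. Building on satisficing measures [5], the authors of [24] bound the total count at once, rather than goal by goal. Their *minimal coherent loss* is the largest fraction of the goals whose payoffs, measured from the aspiration levels, have a negative sum. It is the tightest bound that satisfies five natural axioms and is quasi-convex. Conditional value-at-risk plays a similar role for chance constraints [18], as does the hinge loss in classification [3].

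The five axioms describe the count itself. Quasi-convexity does not, and it is imposed in [24] for the sake of computation. But efficient algorithms need not minimize a quasi-convex function. They can branch, round relaxations, or rescale the goals adaptively, as in [7]. The question behind the axioms therefore remains:

> If some feasible decision has a given payoff vector, up to the order of its entries, how few goals can a polynomial-time algorithm promise to miss?

We answer this question for polyhedral feasible sets, under a non-uniform form of ETH (Assumption 1). Let $\bar\rho_k$ be the coherent loss after up to $k$ goals are conceded and counted as missed. For data of polynomial length, polynomial time attains $\bar\rho_{A\log n}+\varepsilon$ for every constant $A$. Every polynomial-time algorithm fails to beat $(1-\varepsilon)\bar\rho_{A\log n}$ for some constant $A$. Up to these $\varepsilon$ terms, the whole worst-case advantage of general computation over quasi-convex optimization is the removal of logarithmically many outliers.

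The lower bound holds at every rational payoff vector. The vector may have entries of very different magnitudes, and only a vanishing fraction of them need be negative.

Section 2 sets up the model and discusses earlier work. Section 3 defines the trimmed loss and states the main theorems. Section 4 gives applications. The longer proofs are in Sect. 5, and Sect. 6 concludes.

**Notations** Vectors are in boldface, $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. The sorted entries of $\mathbf w$ are $w_{(1)}\le\dots\le w_{(n)}$, and $\mathbf w_{-D}$ is $\mathbf w$ with the entries indexed by $D$ deleted. The encoding length of $\mathbf w\in\mathbb Q^n$ is $\langle\mathbf w\rangle\ge\max\{n,2\}$. Logarithms are binary, and $d_{TV}$ is total variation distance.

## 2 Goal scoring

As in [24], there are $m$ subtasks with *premia* $u_1,\dots,u_m$, each a payoff minus its aspiration level. The goals $\mathcal G_1,\dots,\mathcal G_n$ are non-empty subsets of $[m]$. Goal $i$ has premium $\tilde u_i=\min_{j\in\mathcal G_i}u_j$ and is missed if $\tilde u_i<0$. The *goal miss* is
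$$\varrho(\tilde{\mathbf u})=\frac1n\,|\{i:\tilde u_i<0\}|.$$
For singleton goals, $\tilde{\mathbf u}=\mathbf u$.

An *instance* consists of the goals and a feasible system of rational linear inequalities in $\mathbf u$ and further decision variables. This is the feasible set of Problem (7) in [24], with linear constraints. An *algorithm* must return a feasible point. Its running time is measured against the encoding length of the instance.

Our lower bounds use the following version of ETH [14].

**Assumption 1** There is $\kappa>0$ such that, for all sufficiently large $N$, no Boolean circuit of size $2^{\kappa N}$ decides satisfiability of all 3-CNF formulas on $N$ variables.

This is stronger than $\mathrm P\ne\mathrm{NP}$. Circuits allow us to treat arbitrary premium vectors, and hardness at all large $N$ allows us to treat all lengths. The underlying reduction, Theorem 3, is unconditional.

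Classical hardness results for minimizing violated linear constraints give ratios such as $2^{\log^{1-\varepsilon}n}$ [1,2]. For halfspaces, it is NP-hard to beat random guessing on almost separable data [12], and ETH gives nearly tight running-time bounds in terms of the margin [11]. These results hold without side constraints, but they concern specially constructed premium vectors. The optimality results in [3,18,24] compare only convex or quasi-convex surrogates. Here both the premium vector and the polynomial-time algorithm are arbitrary.

Our reduction combines several known ideas. Umans [23] created large gaps with dispersers, using the fact that a short list of candidate witnesses can be checked exhaustively. Marx [17] used hashing to create gaps for monotone circuits, and assignments by short lists are studied in [13]. We also use locally consistent distributions [21], universal hashing [6], mergers formed by linear combinations [16], and random extractors [20]. The new steps are to force every point of a polyhedron to be spread out, and then to convert this spread into exactly the coherent loss of a prescribed vector.

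## 3 Trimmed coherent loss function

### 3.1 Definition and salient properties

For a vector $\mathbf w$, let $c(\mathbf w)$ be the largest size of an index set on which $\mathbf w$ has negative sum. Set $c(\mathbf w)=0$ if there is no such set. The minimal coherent loss of [24] is $\bar\rho(\mathbf w)=c(\mathbf w)/n$.

**Definition 1** For an integer $k\ge0$, the *$k$-trimmed coherent loss* of $\mathbf w\in\mathbb R^n$ is
$$\bar\rho_k(\mathbf w)=\frac1n\min_{|D|\le k}\big(|D|+c(\mathbf w_{-D})\big).$$

**Proposition 1** *We have $\varrho\le\bar\rho_{k+1}\le\bar\rho_k\le\bar\rho_0=\bar\rho$. If $\mathbf w$ has at most $k$ negative entries, then $\bar\rho_k(\mathbf w)=\varrho(\mathbf w)$. Otherwise*
$$\bar\rho_k(\mathbf w)=\frac1n\max\Big\{t:\sum_{i=k+1}^{t}w_{(i)}<0\Big\}.\tag{1}$$

*Proof* The number $c(\mathbf w_{-D})$ is at least the number of negative entries outside $D$. This gives $\varrho\le\bar\rho_k$, with equality when $D$ can be the set of negative entries. Monotonicity in $k$ is clear.

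Now suppose there are more than $k$ negative entries. Among sets of size $j\le k$, it is best to delete the $j$ smallest entries. The resulting value is $\max\{t:\sum_{i=j+1}^tw_{(i)}<0\}$. It is non-increasing in $j$, because the deleted entries are negative. □

It follows directly that $\bar\rho_k$, as a function of the goal premia, has the five properties of [24]: complete attainment, non attainment, monotonicity, order invariance and scale invariance. It need not be quasi-convex. Sums over a range of ranks, as in (1), are familiar from robust risk measurement [8].

### 3.2 Optimization with the trimmed coherent loss function

**Theorem 1** *Let $k\ge1$ and $\varepsilon\in(0,1]$. By solving at most $n(2e/\varepsilon)^k+1$ linear programs of polynomial size, one can find a feasible point whose goal miss is at most*
$$\bar\rho_k(\tilde{\mathbf u})+\varepsilon\qquad\text{for every feasible }\mathbf u.$$
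*With $n(n+1)^k+1$ linear programs, the term $\varepsilon$ can be dropped.*

*Proof* Split the goals into $g=\lceil k/\varepsilon\rceil$ groups of size at most $\lceil n/g\rceil$. Let $D$ range over the unions of at most $k$ groups. There are at most $(eg/k)^k\le(2e/\varepsilon)^k$ such unions.

For each $D$ and each $1\le j\le n-|D|$, look for a feasible point whose $j$ smallest goal premia outside $D$ have non-negative sum. This condition says that
$$j\tau\ge\sum_{i\notin D}[\tau-\tilde u_i]_+\quad\text{for some }\tau\in\mathbb R,$$
so the search is a linear program. Any solution misses at most $|D|+j-1$ goals. Compute one arbitrary feasible point as well, and return the best point found.

Fix a feasible $\mathbf u$, and let $D^*$ attain the minimum in Definition 1. Let $D$ be the union of the groups that meet $D^*$. Then
$$|D|\le|D^*|+\varepsilon n,\qquad c(\tilde{\mathbf u}_{-D})\le c(\tilde{\mathbf u}_{-D^*}).$$
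If $c(\tilde{\mathbf u}_{-D})=n-|D|$, every point meets the claimed bound. Otherwise $\mathbf u$ is feasible for the program with $j=c(\tilde{\mathbf u}_{-D})+1$, and the bound follows. For the last assertion, use singleton groups. □

For fixed $\varepsilon$, the running time is polynomial whenever $k$ is at most a constant times the logarithm of the input length.

### 3.3 Minimality among tractable bounds

Our main result says that this simple procedure is optimal at every vector, up to $\varepsilon$ and the constant in the trimming level.

**Theorem 2** *Suppose Assumption 1 holds. For every polynomial-time algorithm and every $\varepsilon\in(0,1)$, there is a constant $A$ with the following property. For every $n$ and every $\mathbf w\in\mathbb Q^n$, there is an instance with $n$ singleton goals and length at most $\langle\mathbf w\rangle^A$ such that*

1. *some permutation of $\mathbf w$ is a feasible premium vector;*
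2. *the algorithm's output has goal miss at least $(1-\varepsilon)\,\bar\rho_k(\mathbf w)$, where $k=\lceil A\log\langle\mathbf w\rangle\rceil$.*

*For a randomized algorithm, the second statement holds with probability at least $1/2$.*

The constant $A$ does not depend on $\mathbf w$. If the entries of $\mathbf w$ have polynomially many bits, then $k=O(\log n)$ and the instance has size polynomial in $n$. Theorem 2 follows from this reduction.

**Theorem 3** *For all $\varepsilon,\delta\in(0,1)$, there are an integer $A$ and a randomized procedure as follows. The input is a 3-CNF formula $\varphi$ on $N\ge A$ variables, together with a vector $\mathbf w\in\mathbb Q^n$ that has more than $AN$ negative entries and satisfies $\langle\mathbf w\rangle\le2^{N/A}$. In time $2^{\delta N}$, the procedure outputs a linear system with $n$ singleton goals and a set $J\subseteq[n]$ with*
$$|J|\ge(1-\varepsilon)\,n\,\bar\rho_{AN}(\mathbf w).$$
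*Its random choices do not depend on $\varphi$. With probability at least $0.9$, the following hold for all $\varphi$.*

1. *If $\varphi$ is satisfiable, some permutation of $\mathbf w$ is feasible.*
2. *If $\varphi$ is unsatisfiable, every feasible premium vector has at least $(1-\varepsilon)|J|$ negative entries in $J$.*

## 4 Applications

### 4.1 Example: approximating the goal miss

**Corollary 1** *Suppose Assumption 1 holds. Fix a deterministic polynomial-time algorithm and $\varepsilon>0$. For all large $n$, there is an instance of size polynomial in $n$ in which all but $O(\log n)$ goals can be attained, yet the algorithm attains at most $\varepsilon n$ goals. In particular, no such algorithm approximates the minimum number of missed goals over polyhedra within a ratio $o(n/\log n)$.*

*Proof* Take $A$ from Theorem 2 and put $k=\lceil2A\log n\rceil$. Let $\mathbf w$ have $k+1$ entries equal to $-n$ and all other entries equal to $1$. For large $n$ we have $\langle\mathbf w\rangle\le n^2$, and (1) gives $\bar\rho_k(\mathbf w)=1$. Apply Theorem 2. □

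The ratio $n/\log n$ is attainable, as is known for linear equations [4]. Indeed, split the goals into $g=\lceil C\log n\rceil$ groups. For each union of groups, test whether all goals outside it can be attained. This takes polynomial time for every constant $C$ and has ratio $\lceil n/g\rceil$.

### 4.2 Example: linear and multi-class SVM

The classification experiments in [24] place linear side constraints on the weights. Consider $K\ge2$ classes, samples $(\mathbf x_i,y_i)$ for $i\in[n]$, and scores $f(\mathbf x)=W\mathbf x+\mathbf b$. The matrix $W$ lies in a given non-empty polyhedron, and the intercepts $\mathbf b$ are free. Sample $i$ has margin
$$f_{y_i}(\mathbf x_i)-\max_{z\ne y_i}f_z(\mathbf x_i),$$
and it is misclassified if the margin is at most zero.

**Theorem 4** *Fix $K\ge2$ and $\varepsilon\in(0,1)$.*

1. *For each $k\ge1$, in time $(2e/\varepsilon)^k$ times a polynomial, one can find a feasible classifier with training error rate at most*
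$$(1-1/K)\,\bar\rho_k(\mathbf w)+\varepsilon+(k+2)/n$$
*for every feasible margin vector $\mathbf w$ without zero entries.*
2. *Suppose Assumption 1 holds. For every deterministic polynomial-time algorithm that returns feasible classifiers, there is a constant $A$ with the following property. Every $\mathbf w\in\mathbb Q^n$ is, up to order, a feasible margin vector of an instance of length at most $\langle\mathbf w\rangle^A$ on which the algorithm has error rate at least*
$$(1-1/K)\,\bar\rho_k(\mathbf w)-\varepsilon-(k+2)/n,\qquad k=\lceil A\log\langle\mathbf w\rangle\rceil.$$

The algorithm minimizes the Crammer–Singer hinge loss [9] on the retained samples and then retunes one intercept. For two classes, the retuning is the random-threshold step of [15].

### 4.3 Robustness

A single sufficiently negative premium raises $\bar\rho$ to $1$. Theorem 1 protects against $O(\log n)$ outliers of arbitrary size, at an additive cost of $\varepsilon$. Under Assumption 1, Corollary 1 shows that the order $\log n$ cannot be improved. With $\omega(\log n)$ outliers, no polynomial-time algorithm can promise any fixed positive fraction of the goals.

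### 4.4 Connection with bPOE

The coherent loss is a discrete form of the buffered probability of exceedance (bPOE); see [19] and [24, Sect. 4.5]. Like the goal miss and all cumulative losses, bPOE depends only on the empirical distribution of the premia. Bounds of this kind cannot profit from trimming.

**Corollary 2** *Suppose Assumption 1 holds. Let $\rho(\mathbf u)$ depend only on the empirical distribution of $\mathbf u$. Suppose that a deterministic polynomial-time algorithm, on every instance with singleton goals, achieves goal miss at most $\rho(\mathbf u)$ for every feasible $\mathbf u$. Then $\rho(\mathbf w)\ge\bar\rho(\mathbf w)$ for every rational $\mathbf w$.*

*Proof* We may assume $t=c(\mathbf w)>0$. Let $S<0$ be the sum of the $t$ smallest entries, and let $\mathbf w^q$ consist of $q$ copies of $\mathbf w$. The trimming level that Theorem 2 assigns to $\mathbf w^q$ is $k=O(\log q)$.

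For large $q$, the vector $\mathbf w^q$ has more than $k$ negative entries. Its entries of ranks $k+1,\dots,qt$ sum to at most $qS+k\|\mathbf w\|_\infty<0$. Hence $\bar\rho_k(\mathbf w^q)\ge\bar\rho(\mathbf w)$. Theorem 2 now gives $\rho(\mathbf w)=\rho(\mathbf w^q)\ge(1-\varepsilon)\bar\rho(\mathbf w)$ for every $\varepsilon>0$. □

For such bounds, the minimality conclusion of [24] thus follows from tractability, without quasi-convexity, monotonicity or scale invariance.

## 5 Proofs of technical results

### 5.1 Proof of Theorem 3

We divide the lower tail of $\mathbf w$ into blocks of negative mean. A satisfying assignment will cyclically shift each block, which only permutes $\mathbf w$. If there is no satisfying assignment, the constraints force an almost uniform mixture of shifts in most blocks. Most premia in such a block are then close to its negative mean.

**Step 1—Parameters** Let $c_0$ be the absolute constant in the running-time estimate of Step 6. Define the constants
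$$\eta=\varepsilon/8,\qquad\theta=\eta^2/8,\qquad r=\lceil2c_0/\delta\rceil,\qquad s=\lceil r/\theta\rceil.$$
Given the input, put
$$b=\lceil N/r\rceil,\quad h=\lfloor b/r\rfloor,\quad Q=\lceil b/\theta^2\rceil,\quad T=s^rQ,\quad\ell=\lceil n/\theta^2\rceil.$$
Choose $A$ so large that $N\ge A$ and $\langle\mathbf w\rangle\le2^{N/A}$ imply
$$T\le\eta AN,\qquad\langle\mathbf w\rangle\le2^b,\qquad r\,(s^{r+2}\ell)^{2^{r+1}}<2^h.\tag{2}$$
This is possible because $T=O(N)$, $h\ge N/r^2-1$ and $\log\ell\le N/A+O(1)$, with constants independent of $A$. By enlarging $A$, we may also assume that $N$ exceeds any given constant.

**Step 2—The polyhedron** Let $F$ be the field with $2^b$ elements, identified with $\{0,1\}^b$ through a basis. After adding dummy variables, an assignment to $\varphi$ is a tuple $(x_1,\dots,x_r)\in F^r$. Each clause involves at most three of the $x_j$.

Fix $\Lambda\subseteq F$ with $|\Lambda|=s$. For $\alpha\in F$, let $g_\alpha(x)$ be the first $h$ bits of $\alpha x$. If $x\ne x'$, then $g_\alpha(x)=g_\alpha(x')$ for exactly a $2^{-h}$ fraction of all $\alpha$.

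We introduce the following formal symbols, called *measurements*:

- $X_j$ for $j\in[r]$, with values in $F$;
- $Y_\lambda$ for each word $\lambda\in\Lambda^j$ with $0\le j\le r$, with values in $F$;
- $Z_\alpha$ for $\alpha\in F$, with values in $(\{0,1\}^h)^r$.

There are three kinds of *rules*, each involving at most three measurements:

- (R1) For each clause, the $X_j$ that it involves satisfy it.
- (R2) $Y_\emptyset=0$, and $Y_{\lambda a}=Y_\lambda+aX_j$ for $\lambda\in\Lambda^{j-1}$ and $a\in\Lambda$.
- (R3) The $j$-th component of $Z_\alpha$ equals $g_\alpha(X_j)$.

A point $\mu$ of the polytope $\mathcal P_\varphi$ specifies a joint probability distribution for every set of at most seven measurements. These distributions must agree under marginalization. Each must give zero mass to tuples that violate a rule contained in its set. All these conditions are linear.

A satisfying assignment determines the value of every measurement. It therefore gives a point of $\mathcal P_\varphi$ whose distributions are all point masses. In general, write $\mu_\lambda$ for the distribution of $Y_\lambda$.

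**Step 3—Unsatisfiability forces spread**

**Lemma 1** *If $\varphi$ is unsatisfiable, then for every $\mu\in\mathcal P_\varphi$ and every $B\subseteq F$ with $|B|\le s^r\ell$,*
$$s^{-r}\sum_{\lambda\in\Lambda^r}\mu_\lambda(B)\le\theta.$$

*Proof* Put $B_r=B$ and define $B_{r-1},\dots,B_0$ in turn. The set $B_{j-1}$ consists of both coordinates of every pair $(y,x)\in F^2$ such that
$$y+ax\in B_j\quad\text{for at least two values }a\in\Lambda.\tag{3}$$
Two distinct values of $a$ and the two corresponding elements of $B_j$ determine $(y,x)$. Hence $|B_{j-1}|\le s^2|B_j|^2$, and so $|B_j|\le(s^{r+2}\ell)^{2^r}$ for all $j$. By (2) and a union bound over pairs, some $g_\alpha$ is injective on each of $B_0,\dots,B_{r-1}$. Fix this $\alpha$.

For each value $z=(z_1,\dots,z_r)$ of $Z_\alpha$, define an assignment $x^z$. Its component $x_j^z$ is the element of $B_{j-1}$ with hash $z_j$, if there is one, and is $0$ otherwise. Since $\varphi$ is unsatisfiable, $x^z$ falsifies some clause. Fix such a clause, and let $I(z)\subseteq[r]$ index the at most three components that it involves.

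Consider an event of positive probability of the form
$$Z_\alpha=z,\qquad X_i=\xi_i\ \text{ for all }i\in I(z).\tag{4}$$
There must be an $i^*\in I(z)$ with $\xi_{i^*}\notin B_{i^*-1}$. Otherwise (R3) and injectivity would give $\xi_i=x_i^z$ for all $i\in I(z)$, contradicting (R1).

The event (4) involves at most four measurements. Conditional on it, we therefore still have consistent distributions on all sets of at most three measurements, and they obey the rules. Write $\Pr'$ for these conditional probabilities, and put
$$p_j=s^{-j}\sum_{\lambda\in\Lambda^j}\Pr{}'(Y_\lambda\in B_j).$$

Fix $\lambda\in\Lambda^{j-1}$. By (R2), the conditional law of $Y_{\lambda a}$ is the image of that of $(Y_\lambda,X_j)$ under $(y,x)\mapsto y+ax$. By (3), at most one $a$ has $y+ax\in B_j$, unless both $y$ and $x$ lie in $B_{j-1}$. Averaging over $a$ and $\lambda$ gives
$$p_j\le\frac1s+\min\big\{p_{j-1},\ \Pr{}'(X_j\in B_{j-1})\big\}.$$
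At $j=i^*$ the minimum is zero. Thus $p_{i^*}\le1/s$, and $p_r\le r/s\le\theta$.

Finally, average this bound over $\xi$ for each fixed $z$, and then over $z$. Consistency of the marginals gives the claim. □

**Step 4—From spread to uniform shifts** We need the standard existence proof for strong extractors (cf. [20]). Let $1\le M\le n$, and let $U$ be the uniform distribution on $\mathbb Z_M$.

**Lemma 2** *Choose functions $E_1,\dots,E_Q:F\to\mathbb Z_M$ independently and uniformly. With probability at least $1-(2/e)^{2b}$, every distribution $\nu$ on $F$ with $\max_y\nu(y)\le1/\ell$ satisfies*
$$\frac1Q\sum_{q=1}^Qd_{TV}(E_q(\nu),U)\le\theta.$$

*Proof* Such distributions are convex combinations of uniform distributions on sets $S$ of size $\ell$. By convexity, it suffices to consider the latter. For these, the left side is the maximum over $\Theta\subseteq[Q]\times\mathbb Z_M$ of
$$\frac1{\ell Q}\big|\{(y,q)\in S\times[Q]:(q,E_q(y))\in\Theta\}\big|-\frac{|\Theta|}{QM}.$$
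For fixed $S$ and $\Theta$, Hoeffding's inequality bounds the probability that this exceeds $\theta$ by $e^{-2\theta^2\ell Q}$. There are at most $2^{b\ell+QM}\le2^{2\theta^2\ell Q}$ pairs $(S,\Theta)$. Since $\theta^2\ell Q\ge b$, the union bound completes the proof. □

Fix functions with this property. Suppose $\varphi$ is unsatisfiable and $\mu\in\mathcal P_\varphi$. Let $B$ be the set of $y$ such that $\mu_\lambda(y)>1/\ell$ for some $\lambda\in\Lambda^r$. Then $|B|\le s^r\ell$.

Since $|F|\ge\ell$, the mass that $\mu_\lambda$ places on $B$ can be redistributed so that no point has mass above $1/\ell$. This changes $\mu_\lambda$ by at most $\mu_\lambda(B)$ in total variation. Lemmas 1 and 2 therefore give
$$\frac1T\sum_{\lambda\in\Lambda^r}\sum_{q=1}^Qd_{TV}(E_q(\mu_\lambda),U)\le2\theta.\tag{5}$$

**Step 5—Dividing the tail** This is where trimming enters. The worst entries cannot be shared equally among $T$ blocks, but the remaining entries can.

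**Lemma 3** *Suppose $\mathbf w$ has more than $k$ negative entries and $T\le\eta k$. Put $t=n\bar\rho_k(\mathbf w)$. One can select $T$ disjoint subvectors $\mathbf a_1,\dots,\mathbf a_T$ of $\mathbf w$, of a common length $M$, such that $TM\ge(1-4\eta)t$ and*
$$\sum_pa_\tau(p)\le-\frac\eta2\|\mathbf a_\tau\|_1<0\qquad\text{for all }\tau\in[T].\tag{6}$$

*Proof* Let $M_1=\lfloor t/T\rfloor-1$. Since $t>k\ge8T$, we have $M_1\ge7$. By (1) and $T\le k$, the sum $\sum_{i=T+1}^tw_{(i)}$ is negative. If a non-decreasing sequence has negative sum, so does each non-empty initial segment. Hence, for $\tau\in[T]$,
$$T\sum_{j=1}^{M_1}w_{(\tau+(j-1)T)}\le T\sum_{j=1}^{M_1}w_{(jT)}\le\sum_{i=T+1}^{(M_1+1)T}w_{(i)}<0.$$

Let $\mathbf a_\tau$ consist of the first $M=\lfloor(1-\eta)M_1\rfloor$ terms of the non-decreasing sequence $(w_{(\tau+(j-1)T)})_{j\le M_1}$. Let $P$ and $R$ be the sums of the positive and negative parts of the full sequence, so $P<R$. Define $P'$ and $R'$ likewise for $\mathbf a_\tau$.

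The first term is negative, so $R'>0$. Since the sequence is sorted, $P'\le(M/M_1)P\le(1-\eta)P$. If $P'>0$, then all negative terms are retained and $R'=R$. In either case $P'\le(1-\eta)R'$. Therefore
$$P'-R'\le-\eta R'\le-\frac\eta2(P'+R'),$$
which is (6). Finally, $TM\ge(1-\eta)t-3T\ge(1-4\eta)t$. □

**Step 6—The instance** Apply Lemma 3 with $k=AN$, as (2) permits. Index the $T$ blocks by pairs $\tau=(\lambda,q)\in\Lambda^r\times[Q]$, and the entries of each block by $\mathbb Z_M$. Draw $E_1,\dots,E_Q$ as in Lemma 2.

The decision is a point $\mu\in\mathcal P_\varphi$. The set $J$ contains one goal for each pair $(\tau,p)$, with premium
$$u_{\tau,p}=\sum_{y\in F}\mu_\lambda(y)\,a_\tau\big(p+E_q(y)\big).\tag{7}$$
This is linear in $\mu$. The other $n-TM$ goals have constant premia, equal to the unused entries of $\mathbf w$. Lemma 3 gives the required bound on $|J|=TM$.

There are at most $3\cdot2^b$ measurements, each with at most $2^b$ values. Thus $\mathcal P_\varphi$ has $O(2^{14b})$ variables and constraints. For large $N$, both $\mathbf w$ and $\varphi$ (written without repeated clauses) have length at most $2^b$. The whole system can therefore be written down in time $2^{c_0b}$ for an absolute constant $c_0$. This is at most $2^{\delta N}$ for large $N$.

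If $\varphi$ is satisfiable, choose $\mu$ to consist of point masses. Then (7) shifts each block cyclically, so $\mathbf u$ is a permutation of $\mathbf w$.

Suppose $\varphi$ is unsatisfiable and $\mu\in\mathcal P_\varphi$. Put $\omega_\tau=E_q(\mu_\lambda)$, and let $\bar a_\tau$ be the mean of $\mathbf a_\tau$. Then
$$\sum_p|u_{\tau,p}-\bar a_\tau|=\sum_p\Big|\sum_{v\in\mathbb Z_M}\big(\omega_\tau(v)-\tfrac1M\big)a_\tau(p+v)\Big|\le2\,d_{TV}(\omega_\tau,U)\,\|\mathbf a_\tau\|_1.$$
By (6), each non-negative $u_{\tau,p}$ contributes at least $\eta\|\mathbf a_\tau\|_1/(2M)$ to the left side. So the fraction of attained goals in block $\tau$ is at most $4\,d_{TV}(\omega_\tau,U)/\eta$. By (5), the fraction attained in $J$ is at most $8\theta/\eta=\eta\le\varepsilon$.

The only random event used is that of Lemma 2. It does not depend on $\varphi$, and its probability exceeds $0.9$ for large $N$. □

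### 5.2 Proof of Theorem 2

Apply Theorem 3 with accuracy $\varepsilon/2$ and with a value of $\delta$ fixed below. Call its constant $A_0$. Given $\mathbf w$, put $N=A_0\lceil\log\langle\mathbf w\rangle\rceil$. Choose $A\ge2A_0^2$. Then $k\ge A_0N$ and $2^{\delta N}\le\langle\mathbf w\rangle^A$.

If $\mathbf w$ has at most $k$ negative entries, take the instance whose only feasible vector is $\mathbf w$. Its goal miss is $\bar\rho_k(\mathbf w)$ by Proposition 1. After enlarging $A$, this case covers all vectors below any fixed encoding length. We may therefore assume that $N$ is large and that $\mathbf w$ has more than $A_0N$ negative entries.

Fix successful random choices in Theorem 3. Suppose that the algorithm misses fewer than $(1-\varepsilon/2)|J|$ goals on the instance of every satisfiable $\varphi$. We can then decide satisfiability as follows. Build the linear system, and reject if it is infeasible. Otherwise run the algorithm, and accept exactly when it misses fewer than $(1-\varepsilon/2)|J|$ goals. By Theorem 3, no unsatisfiable formula is accepted.

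With $\mathbf w$ and the random choices hard-wired, this test has circuits of size $2^{C\delta N}$ for large $N$, where $C$ depends only on the algorithm. Choosing $\delta<\kappa/C$ contradicts Assumption 1. Hence, for some satisfiable $\varphi$, the algorithm misses at least
$$(1-\varepsilon/2)|J|\ge(1-\varepsilon/2)^2\,n\,\bar\rho_{A_0N}(\mathbf w)\ge(1-\varepsilon)\,n\,\bar\rho_k(\mathbf w)$$
goals. That instance has a feasible permutation of $\mathbf w$.

For a randomized algorithm, suppose that the test accepts each satisfiable formula with probability above $1/2$. It never accepts an unsatisfiable one. There are $2^{O(N^3)}$ formulas, so some fixed $O(N^3)$ choices of the coins together accept all the satisfiable ones. This gives the same contradiction. □

### 5.3 Proof of Theorem 4

**Claim 1** Write the side constraints as $\mathcal L(W)\le\mathbf d$, with $\mathcal L$ linear. Enumerate the sets $D$ as in Theorem 1. For each of them, solve the linear program
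$$\min\ \sum_{i\notin D}[1-m_i(W',\mathbf b')]_+\quad\text{s.t.}\quad\mathcal L(W')\le\gamma\mathbf d,\quad\gamma\ge0,\tag{8}$$
where $m_i$ is the margin of sample $i$.

Let $\mathbf w$ be a feasible margin vector without zero entries, and put $c=c(\mathbf w_{-D})$. We check that the value of (8) is at most $c+1$. If $c=n-|D|$, use the zero solution. Otherwise the $c+1$ smallest entries of $\mathbf w_{-D}$ have non-negative sum, so the largest of them, say $a$, is positive. Scaling the classifier by $\gamma=1/a$ gives objective at most $c+1$.

Add to an optimal solution a small positive multiple of $(W_0,\mathbf 0,1)$, where $W_0$ is feasible. This ensures $\gamma>0$ and keeps the objective at most $c+2$.

Now choose a class $z$ uniformly, and add to $b'_z$ a uniform number $\xi\in[0,1]$. A sample with margin $m_i>0$ can become misclassified only if $z\ne y_i$ and $\xi\ge m_i$. A sample with $m_i\le0$ becomes correct if $z=y_i$ and $\xi>-m_i$, so its error probability is at most $1-(1+m_i)/K$. In both cases the error probability is at most $(1-1/K)[1-m_i]_+$.

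For each $z$, the number of errors is piecewise constant in $\xi$, with polynomially many breakpoints. The best pair $(z,\xi)$ can thus be found deterministically. Dividing by $\gamma$ gives a feasible classifier with at most $|D|+(1-1/K)(c+2)$ errors. As in Theorem 1, some $D$ has $|D|\le k+\varepsilon n$ and $c\le n\bar\rho_k(\mathbf w)$. Returning the best classifier found proves the claim.

**Claim 2** Take the system of Theorem 3 with accuracy $\varepsilon/2$. Let sample $i$ be the $i$-th unit vector, and assign labels so that the classes are as balanced as possible on $J$. Impose
$$W_{y_i,i}=u_i,\qquad W_{z,i}=0\quad(z\ne y_i),$$
where $\mathbf u$ is feasible for the system. The auxiliary variables of the system become weights of extra features that vanish on all samples.

With $\mathbf b=\mathbf 0$, the margin vector is $\mathbf u$. A satisfiable formula therefore gives a feasible classifier whose margins are a permutation of $\mathbf w$.

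For arbitrary $\mathbf b$, a sample with $u_i<0$ is correct only if $b_{y_i}$ is the unique largest intercept. This holds for at most one class. If the formula is unsatisfiable, every feasible classifier thus makes at least
$$(1-\varepsilon/2)|J|-\lceil|J|/K\rceil\ge(1-1/K)\,n\,\bar\rho_k(\mathbf w)-\varepsilon n-1$$
errors. Here $N$ and $k$ are chosen as in Sect. 5.2. The circuit argument of that section applies with this threshold.

If $\mathbf w$ has at most $k$ negative entries, the claimed lower bound is negative. The same embedding of the single vector $\mathbf w$ then suffices. □

## 6 Conclusion

The minimal coherent loss was derived by using quasi-convexity in place of tractability. For goal scoring over polyhedra, and under Assumption 1, we have measured what this substitution costs. Up to $\varepsilon$, a polynomial-time algorithm can concede logarithmically many outliers, and it can guarantee nothing better at any premium vector.

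The results have three limitations. The lower bounds use side constraints and do not cover unconstrained classification. They assume more than $\mathrm P\ne\mathrm{NP}$. Finally, our lower bound is multiplicative, while logarithmic trimming is attained with an additive error. When the loss tends to zero, the theorems therefore place the multiplicative threshold between constant and logarithmic trimming.
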